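# The Cost of Sharing Cycles in Constraint-Independent Elimination of Inductive Data Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the removal of lists and trees from Constrained Horn Clauses (CHCs). De Angelis, Fioravanti, Pettorossi and Proietti proposed a removal algorithm and a termination condition for it: definite clauses have disjoint, quasi-descending slice decompositions, goal atoms have distinct variables as arguments, and goals have no sharing cycles. We determine the cost of dropping the last requirement.

We consider all transformations that preserve satisfiability in both directions and use the given constraints only as unnegated black boxes. They may use arithmetic encodings. Their cost is the factor by which the bit length of integers must grow in order to preserve counterexamples of $n$ steps. For every goal shape, the optimal worst-case cost is determined by the largest number of independent sharing cycles in a block of the goal. With no cycle it is $\Theta(1)$. With one cycle it is $\Theta(\sqrt n)$ on lists and $\Theta(n/\log n)$ on trees. With two or more it is $\Theta(n)$, the cost of encoding the data structures whole.

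Under the Exponential Time Hypothesis, the lower bounds extend, up to a logarithmic factor, to polynomial-time transformations that inspect the constraints and output quantifier-free clauses with boundedly many variables.

**Keywords:** program verification, constrained Horn clauses, inductively defined data types, program transformation, treewidth, lower bounds.

## 1 Introduction

Many program verification problems reduce to the satisfiability of constrained Horn clauses (CHCs). Solvers handle clauses over Linear Integer Arithmetic (LIA) much better than clauses that also manipulate lists and trees.

To bridge this gap, De Angelis et al. (2018) introduced Algorithm $\mathcal E$, a fold/unfold strategy that removes data structures and leaves an equisatisfiable set of clauses on integers and booleans. Their termination theorem assumes that the goals have no *sharing cycles*. This excludes many natural properties, since a cycle appears as soon as a data structure is compared with one computed from it.

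In a weak sense the assumption is unnecessary, because data structures can always be replaced by Gödel numbers. But this packs whole structures into single integers, whereas Algorithm $\mathcal E$ packs nothing. The meaningful question is how much packing is unavoidable.

In this paper we answer that question for every goal shape. We keep the other hypotheses of the termination theorem, and we consider transformations that, like the fold/unfold core of $\mathcal E$, copy the constraints without inspecting them. The *stretch* of the output is the factor by which the bit length of integers grows when a counterexample of $n$ steps is carried over. The *cycle rank* $r$ of a goal is the largest number of independent sharing cycles in one of its sharing blocks. We prove that the optimal worst-case stretch is $\Theta(w(n))$, with $w$ as in Table 1.

| | $r=0$ | $r=1$ | $r\ge 2$ |
|---|---|---|---|
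| lists | $1$ | $\sqrt n$ | $n$ |
| trees | $1$ | $n/\log n$ | $n$ |

*Table 1. The function $w(n)$.*

Our contributions are as follows.

1. By adapting known techniques, we relate stretch to the treewidth of derivations (Section 4).
2. We prove that a forest of bounded degree, together with one self-map of bounded congestion, has treewidth $O(n/\log n)$. We then derive the upper bounds of Table 1 (Section 5).
3. For every cyclic goal shape, we construct clauses that meet these bounds (Section 6).
4. We give a conditional extension of the lower bounds to transformations that inspect the constraints (Section 7).

The entries for lists rest on known facts about planar graphs and monotone expanders. The entry $n/\log n$ is the main technical novelty. Proofs are in the Appendix.

## 2 A List Processing Example

Consider the following OCaml program, where the integer function `step` and the test `ok` are definable in LIA.

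```
let rec drop k xs = match xs with
  | [] -> []
  | x::t -> if k <= 0 then x::t else drop (k-1) t ;;
let rec scan s xs ys = match (xs, ys) with
  | (x::xt, y::yt) -> scan (step s x y) xt yt
  | _ -> s ;;
```

The property that `ok (scan 0 xs (drop k xs))` always holds is translated into the goal

$$\mathit{false}\leftarrow S=0,\ \neg\mathit{ok}(T),\ \mathit{drop}(K,\mathit{Xs},\mathit{Ys}),\ \mathit{scan}(S,\mathit{Xs},\mathit{Ys},T).$$

Its two atoms share both lists, so it has one sharing cycle. A counterexample with list $x_0,\dots,x_{m-1}$ and offset $k\ge1$ solves the equations $s_{i+1}=\mathit{step}(s_i,x_i,x_{i+k})$.

We can check these equations from left to right while remembering $O(k)$ integers. We can also write the list in rows of length $k$, guess the state at the start of each row, and proceed column by column while remembering $O(m/k)$ integers. One of the two methods always needs only $O(\sqrt m)$ integers. For $k=\sqrt m$ the equations form a square grid, and neither method does better.

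We will see that this behaviour is the worst possible for one cycle on lists. On trees, one cycle suffices to build a butterfly-like network. Two cycles suffice to build an expander, even on lists.

## 3 Preliminaries

We write $[m]$ for $\{0,\dots,m-1\}$. The only *basic* type is $\mathit{int}$, and booleans are represented by integers. *Non-basic* types are defined by constructors and are inhabited. Arguments of atoms are built from variables and constructors. A clause has the form $H\leftarrow c,A_1,\dots,A_m$, where $c$ is a constraint. It is a *goal* if $H$ is $\mathit{false}$, and a *definite clause* otherwise.

A *schema* $S$ consists of finitely many definite clauses and one goal. The constraint of each clause $C$ is $c_C(\bar x)$, where $c_C$ is a *constraint symbol* private to $C$ and $\bar x$ lists all integer variables of $C$. An *interpretation* $I$ assigns an LIA-definable relation to each constraint symbol, and thus gives a set $S[I]$ of CHCs. Every finite set of CHCs with one goal has this form. We omit the constraint symbols when displaying schemata.

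**Definition 1 (Skeleton, Refutation).** A *skeleton* $\delta$ is a finite tree labelled by clauses, renamed apart, such that:

- the root is labelled by a goal;
- each node has one child for each body atom;
- the equations between the body atoms and the heads of the corresponding children have a most general unifier $\vartheta$.

The *size* of $\delta$ is its number of nodes. For a node $\nu$, let $V_\nu$ be the image under $\vartheta$ of the set of integer variables of its clause. The graph $G_\delta$ has vertex set $\bigcup_\nu V_\nu$, and two vertices are adjacent if they lie in a common $V_\nu$.

A *refutation* is a skeleton together with integer values for these vertices that satisfy all its constraints. It is *$N$-bounded* if all values lie in $[-N,N]$.

A set of CHCs is unsatisfiable iff it has a refutation. We write $\mathrm{tw}(G)$ for the treewidth of a graph $G$. We let $\mathrm{tw}_S(n)$ be the largest $\mathrm{tw}(G_\delta)$ over the skeletons of $S$ of size at most $n$, and $0$ if there are none.

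A *balanced separator* of a graph with nonnegative vertex weights is a vertex set whose deletion leaves components of at most half the total weight. We use the following standard facts (Robertson and Seymour 1986; Harvey and Wood 2017; Lipton and Tarjan 1979).

- **(W1)** A graph of treewidth $t$ has, for every weighting, a balanced separator of size at most $t+1$.
- **(W2)** If every weighting has a balanced separator of size at most $k$, where $k\ge1$, then the treewidth is at most $4k$.
- **(W3)** Taking minors does not increase treewidth. Planar graphs on $n$ vertices have treewidth $O(\sqrt n)$. For $q\ge2$, the $q\times q$ grid has treewidth $q$.

Next we recall the conditions of De Angelis et al. (2018). A *slice* of a clause selects at most one non-basic argument position of each predicate. It is *quasi-descending* if the selected terms are linear, those in distinct body atoms share no variable, and each selected body term that shares a variable with the selected head term is a subterm of it. A *disjoint, quasi-descending slice decomposition* is a set of such slices that covers all non-basic positions, and in which terms selected by distinct slices share no variable.

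For such a clause, the following properties are immediate.

- **(S1)** The non-basic head arguments are linear and pairwise variable-disjoint. So are the non-basic body arguments, taken over all body atoms.
- **(S2)** Each non-basic body argument is either *inherited*, that is, a non-ground subterm of a non-basic head argument, or *fresh*, that is, variable-disjoint from all non-basic head arguments.
- **(S3)** No two arguments of one body atom are inherited from the same head argument.

**Definition 2 (Sliced Schema, Cycle Rank).** A schema is *sliced* if every definite clause has a disjoint, quasi-descending slice decomposition, and the arguments of each goal atom are distinct variables. It is *list-like* if every constructor has at most one non-basic argument.

The *sharing graph* is the bipartite graph that joins each goal atom to its non-basic variables. The *cycle rank* is the maximum, over the connected components of this graph, of (number of edges) $-$ (number of vertices) $+\,1$.

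The components of the sharing graph correspond to the sharing blocks of the goal, and its cycles are the sharing cycles. Thus the termination theorem of De Angelis et al. concerns sliced schemata of cycle rank $0$. Our proofs do not use that theorem.

## 4 Measuring the Cost of an Elimination

An *integer schema* for $S$ is a finite set of clauses and goals with integer variables only. Each body is a conjunction of atoms, constraint symbols of $S$ applied to variables, and *auxiliary constraints* in LIA.

**Definition 3 (Reduction, Elimination, Stretch).** Let $s\ge1$. An integer schema $S'$ is an *$(n,s)$-reduction* of $S$ if:

- **(R1)** for every $I$, if $S[I]$ is satisfiable, then so is $S'[I]$;
- **(R2)** there is $N_0$ such that, for all $N\ge N_0$ and all $I$, if $S[I]$ has an $N$-bounded refutation of size at most $n$, then $S'[I]$ has an $N^s$-bounded refutation, of any size.

$S'$ is an *elimination* of $S$ with *stretch* $s(n)$ if it is an $(n,s(n))$-reduction for every $n$.

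An elimination is thus a single finite set of clauses that is equisatisfiable with $S$ under every interpretation. Some uniformity of this kind is necessary for a lower bound, since each individual $S[I]$ is equisatisfiable with a trivial set of clauses.

Algorithm $\mathcal E$ can be run on a schema by regarding all conjunctions of constraint symbols as satisfiable and omitting its *Replace* procedure. If it terminates, its output is an elimination without auxiliary constraints. Such an elimination has stretch $1$, as shown in the proof of Theorem 6(3).

**Theorem 1 (Encoding).** Every schema $S$ has an elimination with stretch $O(1+\mathrm{tw}_S(n))$. Moreover, for each $n$ it has an $(n,1)$-reduction with no auxiliary constraints and at most $\mathrm{tw}_S(n)+1$ variables per clause.

The converse holds when the constraints are able to steer the derivation. A schema is *controlled* if every predicate has an integer first argument and, in each clause, the first arguments are distinct variables that occur nowhere else in the atoms of that clause. We call them *control variables*.

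**Theorem 2 (Necessity of Treewidth).** Let $S$ be a controlled schema with at most $\ell$ integer variables per clause, and suppose $\mathrm{tw}_S(n)\ge2\ell$. If $S$ has an $(n,s)$-reduction with at most $k$ variables per clause, then
$$k\cdot s>\mathrm{tw}_S(n)/2 .$$
This holds even if arbitrary relations on the integers are allowed as auxiliary constraints.

It remains to determine how $\mathrm{tw}_S(n)$ depends on the goal.

## 5 Upper Bounds on the Width of Derivations

Let $F$ and $F'$ be forests. A map $g:V(F)\to V(F')$ has *congestion* at most $c$ if, for each edge $xy$ of $F$, there is a path in $F'$ from $g(x)$ to $g(y)$, and each edge of $F'$ lies on at most $c$ of these *image paths*. When $F'=F$, we write $F+g$ for the graph obtained by adding to $F$ all edges $\{x,g(x)\}$ with $x\ne g(x)$.

In a sliced schema, the derivation of a goal atom and the value of each of its non-basic arguments map into one another with bounded congestion. Going around a sharing cycle therefore gives a map from a forest to itself. This map need not be injective, and it may send adjacent vertices arbitrarily far apart.

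**Theorem 3 (A Forest with One Map).** Let $F$ be a forest with $n\ge2$ vertices and maximum degree at most $\Delta$, and let $g:V(F)\to V(F)$ have congestion at most $c$. Then $\mathrm{tw}(F+g)=O(n/\log n)$, with a constant depending only on $c$ and $\Delta$.

The proof cuts $F$ into a few pieces and follows each vertex for $\Theta(\log n)$ iterations of a slightly modified $g$. It labels the vertex by one of the visited pieces, chosen at random in a coordinated way. The ends of almost every forest edge visit the same pieces. The itineraries of a vertex and of its image differ only by a shift, so their labels rarely differ.

**Theorem 4 (Upper Bounds).** Let $S$ be a sliced schema of cycle rank $r$. Then $\mathrm{tw}_S(n)=O(w(n))$, where $w$ is taken from the first row of Table 1 if $S$ is list-like, and from the second row otherwise.

## 6 Clauses That Meet the Bounds

Fix a sharing graph $\Sigma$ of cycle rank $r\ge1$. For each atom vertex $A$ of $\Sigma$, put into the goal an atom $p_A(K_A,\bar X_A)$, where $\bar X_A$ lists the neighbours of $A$.

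**The list schema.** If $A$ has $a$ neighbours, then $p_A$ has clause L1 and, for each $j=1,\dots,a$, a clause L2.

- **L1.** $p_A(K,X_1,\dots,X_a)\leftarrow$
- **L2.** $p_A(K,[Z_1|X_1],\dots,[Z_a|X_a])\leftarrow p_A(K',Y_1,\dots,Y_a)$, where $Y_j$ is $X_j$ and $Y_i$ is $[Z_i|X_i]$ for $i\ne j$.

Thus $p_A$ keeps a cursor on each list. At each step it constrains the elements under the cursors and advances one cursor.

**The tree schema.** For $r\ge2$, take the list schema and write $\mathit{node}(Z,\mathit{leaf},X)$ for $[Z|X]$.

For $r=1$, let $X_1,A_1,X_2,\dots,X_z,A_z$ be a cycle of $\Sigma$, and put $X_{z+1}=X_1$. Note that $z\ge2$. Atoms off the cycle have clause L1 only. Atom $A_i$ has the clause $p_{A_i}(K,\bar X_{A_i})\leftarrow q(K',X_i,X_{i+1})$, and $q$ has the following clauses.

- **T1.** $q(K,X,Y)\leftarrow$
- **T2.** $q(K,\mathit{node}(Z,X_0,X_1),\mathit{node}(W,Y_0,Y_1))\leftarrow q(K_0,X_0,Y_0),\ q(K_1,X_1,Y_1)$
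- **T3.** $q(K,X,\mathit{node}(W,Y_0,Y_1))\leftarrow q(K_1,X,Y_1)$
- **T4.** $q(K,t_X,t_Y)\leftarrow q(K_{00},X_{00},Y_{00}),\ q(K_{01},X_{01},Y_{10}),\ q(K_{10},X_{10},Y_{01}),\ q(K_{11},X_{11},Y_{11})$

In T4,
$$t_X=\mathit{node}(Z,\mathit{node}(Z_0,X_{00},X_{01}),\mathit{node}(Z_1,X_{10},X_{11})),$$
and $t_Y$ is the same term with $W,Y$ in place of $Z,X$.

Clause T4 exchanges two consecutive levels of a tree. Clause T3 offsets one tree against the other, so that the sharing cycle feeds the result of each round of exchanges into the next round.

Both schemata are controlled. They are also sliced: take one slice for each non-basic head argument, together with the body arguments inherited from it.

**Theorem 5 (Lower Bounds).** For every sharing graph of cycle rank $r\ge1$, the list schema and the tree schema satisfy $\mathrm{tw}_S(n)=\Omega(w(n))$, with $w$ taken from the first and the second row of Table 1, respectively.

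Together, these theorems give our main result.

**Theorem 6 (Cost of Sharing Cycles).** Let $w$ be as in Theorems 4 and 5.

1. Every sliced schema has an elimination with stretch $O(w(n))$.
2. For every sharing graph with a cycle, every elimination of its list schema or of its tree schema has stretch $\Omega(w(n))$.
3. Consider integer schemata $S'$ that have no auxiliary constraints, satisfy (R1), and are such that $S'[I]$ is unsatisfiable whenever $S[I]$ has a refutation of size at most $n$. For every sliced $S$, there is such an $S'$ with $O(w(n))$ variables per clause. For the schemata of Point 2, every such $S'$ has a clause with $\Omega(w(n))$ variables.

So one cycle per block always permits an asymptotic saving over encoding all the data, although on trees the saving may be only logarithmic. With two cycles in a block there is, in the worst case, no saving beyond a constant factor.

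## 7 Inspecting the Constraints

De Angelis et al. also define Algorithm $\mathcal{EC}$, which reasons on the constraints and is therefore not covered by Theorem 6. Their *take*/*drop*/*append* goal has cycle rank $2$, and $\mathcal{EC}$ succeeds on it by exploiting an equality between two integers. Under the Exponential Time Hypothesis (ETH), efficient reasoning on the constraints gains little in the worst case.

**Theorem 7 (Constraint-Dependent Transformations).** Assume ETH, and let $S$ be one of the schemata of Theorem 5. Suppose that a polynomial-time algorithm maps every interpretation $I$ by finite relations, given as tables, to a set $P_I$ of integer clauses such that:

- $P_I$ has quantifier-free LIA constraints and at most $k$ variables per clause, for a constant $k$;
- $P_I$ is equisatisfiable with $S[I]$;
- for each $n$, condition (R2) holds for these $I$, with $P_I$ in place of $S'[I]$ and with exponent $s(n)\ge1$.

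Then $s(n)=\Omega(w(n)/\log n)$.

## 8 Related Work and Conclusions

We have determined, for every goal shape, the worst-case cost of removing data structures from sliced clauses independently of their constraints. The upper bounds serve to show that the lower bounds are tight. We do not claim that their encodings help a solver.

Algorithm $\mathcal E$ descends from the elimination of unnecessary variables (Proietti and Pettorossi 1995). Later methods based on difference predicates and on catamorphisms (De Angelis et al. 2020; 2022) apply to more programs. They rely on functionality and totality and may introduce false counterexamples, so they fall outside Definition 3.

The closest earlier classification by the shape of a query is due to Barceló et al. (2013). For rational relations on words, they show that acyclic intersection patterns are decidable and that cyclic ones can be undecidable. Our result distinguishes among the cyclic patterns, and between words and trees. Binary sliced predicates on trees resemble linear extended tree transducers, whose compositions were studied by Arnold and Dauchet (1982) and Engelfriet et al. (2017).

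The connection between treewidth and the number of variables in Horn programs is well known (Dalmau et al. 2002; Atserias et al. 2007), as is the use of treewidth for computations with auxiliary storage (Madhusudan and Parlato 2011). The core of Theorem 2 is a monotone circuit lower bound of a kind obtainable from the lifting theorem of Garg et al. (2018), and we do not claim that bound as new. Our direct proof combines the parity constraints of Tseitin (1968) with the sunflower method of Razborov (1985).

The first row of Table 1 parallels the theory of queue layouts. Graphs with one queue are planar (Heath and Rosenberg 1992), whereas graphs with two queues can be expanders (Dujmović et al. 2016). Our construction for two cycles follows the latter paper in applying the unraveling of Kannan (1985) to the monotone expanders of Bourgain and Yehudayoff (2013).

The network built by the tree schema is a variant of the cube-connected cycles (Preparata and Vuillemin 1981), and we bound its width by the usual routing argument. In Theorem 3, averaging along orbits is borrowed from the theory of amenability (see Connes et al. 1981), and the random labelling is the min-wise sampling of Broder (1997). We are not aware of an earlier statement of that theorem or of the classification in Table 1.

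Clause T4 uses patterns of depth two. For one cycle on trees with patterns of depth one, our results leave a gap between $\sqrt n$ and $n/\log n$. We also leave open whether the logarithmic loss in Theorem 7 can be avoided.

## Appendix

### Proof of Theorem 1 (Encoding)

For each skeleton $\delta$, take a rooted tree decomposition of $G_\delta$ of minimum width. Each $V_\nu$ is a clique, so we can assign the constraint of $\nu$ to a bag that contains $V_\nu$.

For the second statement, consider the finitely many skeletons of size at most $n$. For each bag, introduce a predicate on the variables it shares with its parent bag, and use $\mathit{false}$ for the root bag. Define this predicate by one clause, whose body consists of the constraints assigned to the bag and the atoms of its children. These clauses have an $N$-bounded refutation iff $S[I]$ has one of size at most $n$.

For the first statement, consider an alternating machine with finitely many stacks and integer registers. It guesses a skeleton, checks unifiability, and computes such a decomposition. Then it processes the bags, starting from the root. At each bag it guesses binary numerals for the variables that have no value yet. It then chooses universally either a child or a constraint assigned to the bag, and accepts if there is nothing to choose.

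- For a child, it erases the values of the variables outside that child and continues there.
- For a constraint, it loads the arguments into registers, initially zero, by the instructions $Y:=2Y$, $Y:=2Y+1$ and $Y:=-Y$. It accepts iff the constraint symbol holds of those registers.

The bags containing a given variable are connected, so each variable is guessed exactly once in a computation tree. Hence the machine has a finite accepting computation tree iff $S[I]$ has a refutation.

Represent each stack by an integer in a fixed base $b$, with nonzero digits. Pushing $a$, popping $a$ and testing emptiness are the LIA constraints $U'=bU+a$, $U=bU'+a$ and $U=0$. Introduce one predicate for each state, whose arguments are the stacks and registers. An existential transition gives a clause with one body atom. A binary universal choice gives a clause with two. A final test gives a clause whose body is the constraint symbol. The goal calls the initial configuration. The refutations of this integer schema are exactly the accepting computation trees.

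An $N$-bounded refutation of size at most $n$ is accepted with stacks of height at most
$$f(n)+O\big((1+\mathrm{tw}_S(n))\log N\big),$$
where $f(n)$ accounts for the skeleton and its decomposition. When $N$ is large in terms of $n$, all integers are therefore bounded by $N^{O(1+\mathrm{tw}_S(n))}$. ∎

### Proof of Theorem 2 (Necessity of Treewidth)

Fix a skeleton $\delta$ of size at most $n$ with $t=\mathrm{tw}(G_\delta)=\mathrm{tw}_S(n)$. Identify the vertex set $V$ of $G_\delta$ with $[m]$. The graph is connected, because each non-root node shares its control variable with its parent. Distinct non-root nodes have distinct control variables in their heads.

Let $M$ be large and let $N=mM$. An *assignment* is a partial map $\rho:V\to[M]$, viewed as a set of pairs. If node $\nu$ has constraint $c(v_1,\dots,v_j)$ and $\rho$ has domain $V_\nu$, then the *fact of $\rho$ at $\nu$* is
$$c\big(v_1+m\rho(v_1),\dots,v_j+m\rho(v_j)\big).$$
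Every set of facts is an interpretation by finite relations. For a total assignment $x$, let $I_x$ consist of the facts of the restrictions of $x$ at all nodes.

**Lemma 1.** Let $I$ be a set of facts. Then $S[I]$ is unsatisfiable iff $I_x\subseteq I$ for some total $x$. In that case $S[I]$ has an $N$-bounded refutation with skeleton $\delta$.

*Proof.* If $I_x\subseteq I$, give each $v$ the value $v+mx(v)$.

Conversely, each node of a refutation uses a fact at a node of $\delta$ with the same clause, and the root uses a fact at the root. Suppose that a node uses a fact at $\nu$. The control value of its $i$-th child is then congruent modulo $m$ to the control variable of the $i$-th child of $\nu$. So the former child uses a fact at the latter. By induction the refutation has skeleton $\delta$, and its values define the required $x$. ∎

*Colourings.* Fix $v_0\in V$. A *colour* of $v$ is a set of edges incident with $v$, of odd size if $v=v_0$ and of even size otherwise. A colouring of $Z\subseteq V$ is *consistent* if each edge within $Z$ belongs to the colours of both its ends or of neither. By parity, $V$ has no consistent colouring.

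By Seymour and Thomas (1993), a graph of treewidth $t$ has a *haven*. This assigns to each $Z$ with $|Z|\le t$ a component $R(Z)$ of $G_\delta-Z$, in such a way that $R(Z')\subseteq R(Z)$ whenever $Z\subseteq Z'$.

Call a colouring of such a $Z$ *admissible* if there are an edge set $J$ and a vertex $u\in R(Z)$ with the following property: for each $v\ne u$, the edges of $J$ at $v$ form a colour of $v$, and for $v\in Z$ this is the given colour. The parity of $J$ at $u$ is then necessarily wrong. We note three properties.

- (a) The empty colouring is admissible. Take for $J$ a path from $v_0$ to $u$.
- (b) Admissible colourings are consistent, and their restrictions are admissible.
- (c) An admissible colouring of $Z$ extends to one of any $Z'\supseteq Z$ with $|Z'|\le t$. Add to $J$, modulo 2, a path in $R(Z)$ from $u$ to a vertex of $R(Z')$.

*A propositional program.* Let $S'$ be the reduction and let $e=\lfloor t/2\rfloor$, so that $e\ge\ell$. Suppose for a contradiction that $ks<e+1$.

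Take all ground instances of clauses of $S'$ that have values in $[-N^s,N^s]$ and true auxiliary constraints. Delete the auxiliary constraints, and split the bodies so that each rule has at most two premises. This gives a propositional Horn program $\Pi$ with $O(M^{ks})$ letters. By Lemma 1 and (R2), $\Pi\cup I_x$ derives $\mathit{false}$ for every total $x$. By (R1), $\Pi\cup I$ does not derive $\mathit{false}$ if $S[I]$ is satisfiable.

Let $p=\lceil\log^2M\rceil$. Let $\mathcal P$ be the least set of pairs $(\alpha,\rho)$, with $\alpha$ a letter and $|\rho|\le t$, that is closed under the following rules.

1. If $\alpha$ is the fact of $\rho$ at some node, then $(\alpha,\rho)\in\mathcal P$.
2. If $\alpha\leftarrow\alpha_1,\dots,\alpha_j$ is in $\Pi$, each $(\alpha_i,\rho_i)$ is in $\mathcal P$, and $\rho$ contains every $\rho_i$, then $(\alpha,\rho)\in\mathcal P$.
3. If $(\alpha,\rho_1),\dots,(\alpha,\rho_p)\in\mathcal P$, where the $\rho_i$ are distinct, have the same domain, and have all pairwise intersections equal to $\rho$, then $(\alpha,\rho)\in\mathcal P$.

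*Claim: $(\mathit{false},\emptyset)\notin\mathcal P$ for large $M$.*

Generate $\mathcal P$ one pair at a time, and fix for each pair the rule application that first adds it. For each $(v,a)\in V\times[M]$, choose independently a uniformly random colour $y(v,a)$ of $v$. An assignment $\rho$ then induces the colouring $y\rho:v\mapsto y(v,\rho(v))$.

Let $\kappa$ be the number of colourings of $V$. In an application of rule 3, the sets $\rho_i\setminus\rho$ are disjoint and have a common domain. So, except with probability at most $\kappa(1-1/\kappa)^p$, every colouring of that domain is induced by one of them. The size of $\mathcal P$ is polynomial in $M$. Hence for large $M$ we can fix a $y$ for which this holds in all the chosen applications.

Let $I^y$ consist of the facts of those $\rho$ for which $y\rho$ is consistent. Every edge of $G_\delta$ lies within some $V_\nu$, so $S[I^y]$ is satisfiable by Lemma 1.

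By induction along the generation of $\mathcal P$, if $(\alpha,\rho)\in\mathcal P$ and $y\rho$ is admissible, then $\Pi\cup I^y$ derives $\alpha$. For rules 1 and 2 this follows from (b). For rule 3, property (c) and the choice of $y$ give an $i$ such that $y\rho_i$ is admissible. The claim now follows from (a).

*Counting.* Call $\rho$ *minimal for $\alpha$* if it is inclusion-minimal with $(\alpha,\rho)\in\mathcal P$. The sunflower lemma (Erdős and Rado 1960) states that among more than $j!(p-1)^j$ sets of size $j$ there are $p$ whose pairwise intersections are all equal. By rule 3, each letter therefore has at most $2^m\,t!\,p^t$ minimal assignments.

A uniformly random total $x$ contains a given $\rho$ with probability $M^{-|\rho|}$. We have $ks<e+1$, and the minimal assignments for $\mathit{false}$ are nonempty. So for large $M$ there is an $x$ that contains

- no minimal assignment of size greater than $e$, for any letter, and
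- no minimal assignment for $\mathit{false}$.

By induction on derivations, each letter $\alpha$ derived from $\Pi\cup I_x$ has some $\rho\subseteq x$ with $|\rho|\le e$ and $(\alpha,\rho)\in\mathcal P$. For facts this holds because $\ell\le e$. For a rule of $\Pi$, the union of the assignments of its premises has size at most $2e\le t$. Apply rule 2 to this union and pass to a minimal subset.

For $\alpha=\mathit{false}$ this contradicts the choice of $x$. Hence $ks\ge e+1>t/2$. ∎

### Proof of Theorem 3 (A Forest with One Map)

We may assume $c\ge1$. Let $\omega$ be a weighting of total weight $1$. By (W2) it suffices to find a balanced separator of size $O(n/\log n)$. Put
$$L=\left\lceil\frac{\log n}{2\log(c+1)}\right\rceil .$$

*Stopping the orbits.* Let $O_g$ be the graph on $V(F)$ with the edges $\{x,g(x)\}$ only. Each of its components has at most one cycle, so its treewidth is at most $2$. By (W1) it has a balanced separator $H$ with $|H|\le3$. Define
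$$\hat g(x)=\begin{cases}x&\text{if } g(x)\in H,\\ g(x)&\text{otherwise.}\end{cases}$$
The $\hat g$-orbit of a vertex outside $H$ stays in one component of $O_g-H$.

*Cutting the forest.* Let
$$\mu(v)=\sum_{j<L}\omega\big(\{x:\hat g^{\,j}(x)=v\}\big).$$
This weighting has total weight $L$. Root the trees of $F$. Repeatedly select a lowest vertex whose remaining subtree has $\mu$-weight greater than $1/2$, and discard that subtree. The selected vertices form a set $Y$ with $|Y|\le2L$, and each component of $F-Y$ has $\mu$-weight at most $1/2$.

The *pieces* are these components and the singletons of $Y$. Let $\pi(v)$ be the piece containing $v$. Let $E_j$ be the set of edges $xx'$ of $F$ with $\pi(\hat g^{\,j}(x))\ne\pi(\hat g^{\,j}(x'))$. Then $|E_0|\le2L\Delta$. For an edge $xx'\in E_{j+1}$ there are three cases.

- Both $g(x)$ and $g(x')$ are in $H$. Then $\hat g$ fixes $x$ and $x'$, so $xx'\in E_j$.
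- Neither is in $H$. Then $\pi\circ\hat g^{\,j}$ differs at $g(x)$ and $g(x')$, so the image path of $xx'$ contains an edge of $E_j$.
- Exactly one is in $H$. Then the image path contains an edge incident with $H$.

Hence $|E_{j+1}|\le(c+1)|E_j|+3c\Delta$, which gives $|E_j|\le(2L+3)\Delta(c+1)^j$. By the choice of $L$, the set $E=\bigcup_{j<L}E_j$ has size $O(\sqrt n\log^2n)$.

*Labelling the vertices.* For a vertex $x$, let $\Lambda(x)$ be the set of pairs $(P,i)$ such that $P$ is a piece and
$$1\le i\le\big|\{j<L:\hat g^{\,j}(x)\in P\}\big| .$$
This set has $L$ elements, and at least $L-1$ of them belong to $\Lambda(\hat g(x))$.

Order all such pairs uniformly at random, and label $x$ by the first element of $\Lambda(x)$. The labels of $x$ and $\hat g(x)$ differ only if the first element of $\Lambda(x)\cup\Lambda(\hat g(x))$ is outside the intersection of the two sets. This has probability at most $2/(L+1)$. Fix an order for which it happens for at most $2n/(L+1)$ vertices $x$.

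Let $Z$ consist of these vertices, the vertices of $H$, and one end of each edge of $E$. Then $|Z|=O(n/\log n)$.

*The separator is balanced.* The ends of a forest edge outside $E$ have the same set $\Lambda$. An edge $\{x,g(x)\}$ that avoids $Z$ has $g(x)=\hat g(x)$, and its ends have the same label. So all vertices of a component $C$ of $(F+g)-Z$ have one label $(P,i)$. In particular, each of them reaches $P$ in fewer than $L$ steps of $\hat g$.

If $P$ is a component of $F-Y$, then $\omega(C)\le\mu(P)\le1/2$. Otherwise $P=\{v\}$ with $v\in Y$. Since $C$ avoids $H$, it then lies in the component of $v$ in $O_g-H$, and again $\omega(C)\le1/2$. ∎

### Proof of Theorem 4 (Upper Bounds)

First we show that attaching a forest to a graph costs only a constant factor.

**Lemma 2.** Let a graph $\Gamma_1$ contain a forest $F_1$ of maximum degree at most $\Delta$. Let $F_2$ be a forest disjoint from $\Gamma_1$, and let $g:V(F_2)\to V(F_1)$ have congestion at most $c$. Let $\Gamma_2$ consist of $\Gamma_1$, $F_2$ and all edges $\{x,g(x)\}$. Then $\mathrm{tw}(\Gamma_2)=O(1+\mathrm{tw}(\Gamma_1))$, with a constant depending only on $c$ and $\Delta$.

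*Proof.* Given a weighting of $\Gamma_2$, move the weight of each $x\in F_2$ to $g(x)$. Take a balanced separator $Z_1$ of $\Gamma_1$ for these weights, with $|Z_1|\le\mathrm{tw}(\Gamma_1)+1$. Let $Z_2$ contain one end of each edge of $F_2$ whose image path has an edge incident with $Z_1$. Then $|Z_2|\le c\Delta|Z_1|$. Let $Z_3$ be a balanced separator of $F_2$ for the original weights, with $|Z_3|\le2$.

Extend $g$ by the identity on $\Gamma_1$, and delete $Z_1\cup Z_2\cup Z_3$. For each remaining edge, either $g$ maps its ends into the same component of $\Gamma_1-Z_1$, or both ends lie in $F_2$ and have the same image in $Z_1$. So each remaining component either maps into one component of $\Gamma_1-Z_1$, or lies in one component of $F_2-Z_3$. In both cases it has at most half the weight. Now apply (W2). ∎

For $r\ge2$ the theorem is trivial, since $G_\delta$ has $O(n)$ vertices. Let $r\le1$, and let $\delta$ be a skeleton of size at most $n$ with unifier $\vartheta$. All constants below depend only on $S$. Let $h$ bound the height of the terms in $S$. For a goal atom $A$, let $D_A$ be the subtree of $\delta$ that derives $A$.

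*Step 1: addresses.* A *source* is a non-basic variable of the goal, or an occurrence of a fresh body argument at a non-root node. We give terms *addresses* $(X,u)$, where $X$ is a source and $u$ is a position, by the following rules.

- A source $X$ has address $(X,\varepsilon)$.
- A non-basic head argument has the address of the corresponding body argument in the parent.
- The subterm at position $u'$ of an argument with address $(X,u)$ has address $(X,uu')$.
- An inherited argument has the address of its unique occurrence in the head.

The unifier $\vartheta$ maps a term with address $(X,u)$ to the subterm of $X\vartheta$ at $u$. By (S1) and (S2), each variable that occurs in a non-basic argument has exactly one address. Let $T_X$ be the tree of the positions $u$ for which $(X,u)$ is the address of a non-basic term. These trees have bounded degree and $O(n)$ vertices in total.

Call two integer variables *linked* if they have the same address, or if they are corresponding arguments of a body atom and of the head of its child. We claim that $\vartheta$ identifies two integer variables iff a chain of links joins them.

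Clearly $\vartheta$ identifies linked variables. For the converse, obtain $\hat X$ from $X\vartheta$ by replacing every occurrence of an integer variable by a new variable. Map each variable with address $(X,u)$ to the subterm of $\hat X$ at $u$. This solves all equations between non-basic arguments. The remaining equations are between integer variables, and we solve them by merging those variables. The resulting unifier identifies only variables joined by a chain of links, and $\vartheta$ is at least as general.

*Step 2: maps of bounded congestion.* Let $X$ be a non-basic variable of $A$, or a fresh source created in $D_A$. A node $\nu$ of $D_A$ *holds* $X$ at $u$ if one of its head arguments has address $(X,u)$. By (S3), and because the arguments of $A$ are distinct, this argument is unique. We write $\varphi(\nu)=u$.

The holders form a subtree of $D_A$ whose top node has $\varphi=\varepsilon$. The map $\varphi$ is nondecreasing downwards in the prefix order $\le$. Siblings hold $X$ at incomparable positions, since their inherited arguments are non-ground and variable-disjoint.

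It follows that, for $u\in T_X$, the holders with $\varphi(\nu)\le u$ form a downward path. Let $\psi(u)$ be its last node. If $u$ is a child of $u'$, then the path from $\psi(u')$ to $\psi(u)$ enters only nodes with $\varphi=u$. So $\psi:T_X\to D_A$ has congestion at most $1$.

When $X$ is a variable of $A$, extend $\varphi$ to all of $D_A$ by using the nearest ancestor that is a holder. Suppose that the image path of an edge $\nu\nu'$, with $\nu'$ a child of $\nu$, contains the edge $u'u$, with $u$ a child of $u'$. Then both nodes are holders, $\varphi(\nu)\le u'$ and $u\le\varphi(\nu')$. By incomparability, no child of $\nu$ holds $X$ at a prefix of $u'$. Hence $\nu=\psi(u')$. So the congestion of $\varphi:D_A\to T_X$ is at most the largest number of atoms in a body.

*Step 3: a host graph.* In each component of the sharing graph choose a *core*. This is its cycle, if it has one, and otherwise a single vertex. Orient the cycle cyclically, and orient all other edges towards the core.

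Let $\Gamma$ consist of the tree $\delta$, the trees $T_X$, and the following edges:

- for an arc $X\to A$, and for a fresh source $X$ created in $D_A$, the edges $\{u,\psi(u)\}$ for all $u\in T_X$;
- for an arc $A\to X$, the edges $\{\nu,\varphi(\nu)\}$ for all holders $\nu$ of $X$ in $D_A$.

We show that $\mathrm{tw}(G_\delta)=O(1+\mathrm{tw}(\Gamma))$. For $u\in T_X$, let $C(X,u)$ consist of:

- the positions $u'\le u$ of $T_X$ with $|u|-|u'|\le h$;
- all nodes that hold $X$ at one of these positions;
- the node that creates $X$, if $X$ is fresh and $|u|\le h$.

This set is connected in $\Gamma$. For an arc $A\to X$, each of its holders in $D_A$ is adjacent to the position it holds. In the other cases, its holders in $D_A$, if there are any, form a final segment of the path ending at $\psi(u)$, and $\psi(u)$ is adjacent to $u$. The creating node is adjacent to the top holder.

Moreover, $C(X,u)$ contains every node whose clause has an integer variable with an address of the form $(X,ui)$, where $i$ is an argument index. Each vertex of $\Gamma$ lies in $O(1)$ of the sets $C(X,u)$.

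For a vertex $v$ of $G_\delta$, consider the integer variables that $\vartheta$ maps to $v$. Let $C(v)$ consist of the nodes in which they occur, together with the sets $C(X,u)$ for their addresses $(X,ui)$. By Step 1, $C(v)$ is connected. Each vertex of $\Gamma$ lies in $O(1)$ of the sets $C(v)$, since variables with equal addresses are identified. The sets of adjacent vertices of $G_\delta$ intersect.

Given a tree decomposition of $\Gamma$, replace each bag by the set of those $v$ for which $C(v)$ meets it. This is a tree decomposition of $G_\delta$ whose bags are larger by at most a constant factor.

*Step 4: reduction to the cores.* Delete the root of $\delta$, which lowers the treewidth by at most one. Let $\Gamma_0$ be the subgraph induced by the trees $D_A$ and $T_X$ of the core vertices.

Attach the trees of the other vertices of the sharing graph one at a time, in order of distance from the core. Each has exactly one outgoing arc, and hence one map into a tree that is already present. Finally, attach the trees of all fresh sources at once. Their maps $\psi$ have bounded congestion jointly, because a node holds boundedly many sources.

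This takes $O(1)$ applications of Lemma 2 and yields a supergraph of $\Gamma$ without its root. Hence $\mathrm{tw}(\Gamma)=O(1+\mathrm{tw}(\Gamma_0))$.

*Step 5: the cores.* A core consisting of a single vertex gives a tree. This proves the case $r=0$.

A cyclic core gives a subgraph of $F+g$, where $F$ is the union of its trees and $g$ is $\psi$ or $\varphi$ along each arc. By Step 2 and Theorem 3, its treewidth is $O(n/\log n)$.

Now suppose that $S$ is list-like. Then each $T_X$ is a path, so the holders of $X$ in $D_A$ also form a path. Draw the paths $T_X$ of a cyclic core vertically on a cylinder, in cyclic order.

For consecutive arcs $X\to A\to X'$, the holders of $X$ and the holders of $X'$ form two downward paths from the root of $D_A$, which diverge at most once. Draw their union in the strip between $T_X$ and $T_{X'}$, with each path facing its own source. Since $\psi$ and $\varphi$ preserve the order of these paths, their edges can be drawn without crossings. The rest of $D_A$ consists of pendant trees. So $\Gamma_0$ is planar, and its treewidth is $O(\sqrt n)$ by (W3). ∎

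### Proof of Theorem 5 (Lower Bounds)

A *chain* is a subset of $[m]^2$ that is totally ordered by the componentwise order.

**Lemma 3.** Let $R_1,\dots,R_r\subseteq[m]^2$ be chains, possibly empty. Let $G$ be the graph on $[m]$ with the edges $\{i,i+1\}$ and the edges $\{i,j\}$ for $(i,j)\in R_1\cup\dots\cup R_r$, $i\ne j$. Then the list schema has a skeleton $\delta$ of size $O(m)$ such that $G$ is a minor of $G_\delta$.

*Proof.* Take a spanning tree of a component of $\Sigma$ of cycle rank $r$. Assign one chain to each of the $r$ remaining edges of that component. Atoms in other components use L1 at once.

Each atom of the component has one cursor for each incident edge, and at least one of these edges is a tree edge. The atom runs in phases $i=0,\dots,m-1$ and then uses L1. At the start of phase $i$ its tree cursors are at position $i$. It first advances each other cursor to the largest $j$ such that $(i,j)$ is in the chain of that cursor, if there is such a $j$. It then advances each tree cursor once.

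By the chain property, for each $(i,j)$ in the chain of a cursor, some step L2 is made with that cursor at $j$ and all tree cursors at $i$. The total number of steps is $O(m)$.

We obtain a unifier by replacing each list of the goal by a list of $m+1$ new variables. Hence the $i$-th elements $z_{X,i}$ of the lists $X$ of the component, for $i\in[m]$, are distinct vertices of $G_\delta$, and they differ from the control variables.

Let $B_i$ consist of all $z_{X,i}$, together with the variables $K'$ of the steps made in phase $i$ by one fixed atom. The sets $B_i$ are disjoint. Each is connected, through the spanning tree and through consecutive steps. The last $K'$ of phase $i$ is adjacent to $B_{i+1}$. If $(i,j)$ is in one of the chains and $i\ne j$, the step described above makes $B_i$ adjacent to $B_j$. ∎

*Lists, $r=1$.* Take $m=q^2$ and $R_1=\{(i,i+q):0\le i<m-q\}$. Then $G$ contains the $q\times q$ grid, so $\mathrm{tw}_S(n)=\Omega(\sqrt n)$.

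*Lists and trees, $r\ge2$.* We use the theorem of Bourgain and Yehudayoff (2013); see also Dujmović et al. (2016, Theorem 1). There are constants $d$ and $0<\epsilon\le1$ such that, for infinitely many $Q$, there are strictly increasing partial maps $f_0,\dots,f_{d-1}$ on $[Q]$ with
$$\Big|\bigcup_j f_j(U)\Big|\ge(1+\epsilon)|U|\qquad\text{whenever } U\subseteq[Q],\ |U|\le Q/2 .$$

Let $G_Q$ be the graph on $[Q]$ with the edges $\{i,f_j(i)\}$, and let $Z$ be a balanced separator for uniform weights. Either $|Z|\ge Q/2$, or some union $U$ of components of $G_Q-Z$ has size between $Q/4$ and $Q/2$. In the second case all images of $U$ lie in $U\cup Z$, so $|Z|\ge\epsilon Q/4$. By (W1), $\mathrm{tw}(G_Q)+1\ge\epsilon Q/4$.

Given any $q$, choose such a $Q\ge q$ and put $\beta(i)=\lfloor iq/Q\rfloor$. For each $j$, the pairs $(\beta(i),\beta(f_j(i)))$ form a chain $C_j\subseteq[q]^2$. Let $G'$ be the graph on $[q]$ whose edges are given by these chains. Each fibre of $\beta$ has at most $2Q/q$ elements, and the preimage of a tree decomposition of $G'$ is a tree decomposition of $G_Q$. Hence $\mathrm{tw}(G')+1\ge\epsilon q/8$.

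Apply Lemma 3 with $m=dq$ and the chains
$$R_1=\{(i,i+q):0\le i<m-q\},\qquad R_2=\{(jq+a,\ jq+b): j\in[d],\ (a,b)\in C_j\}.$$
Contracting the edges of $R_1$ yields a supergraph of $G'$. So $\mathrm{tw}_S(n)=\Omega(n)$. The tree schema has skeletons with the same graphs.

*Trees, $r=1$.* We write positions in binary trees as words over $\{0,1\}$. A call of $q$ at positions $(u,v)$ leads to the following calls:

- by T2, to $(u0,v0)$ and $(u1,v1)$;
- by T3, to $(u,v1)$;
- by T4, to $(uab,vba)$ for all $a,b\in\{0,1\}$.

Clause T2 also makes the integer labels at $u$ and $v$ adjacent in $G_\delta$.

Fix $d\ge2$. For $j\in[2d]$, let $\sigma_j$ act on $\{0,1\}^d$ by exchanging the letters in places $i$ and $i+1$, for all $1\le i<d$ with $i\equiv j\pmod 2$. Build a skeleton as follows, closing all remaining calls by T1.

- The atoms $A_1,\dots,A_{z-1}$ use T2 at $(u,u)$ for every prefix $u$ of a word $1^j0x$, where $0\le j\le2d$ and $x\in\{0,1\}^d$.
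- The atom $A_z$ uses T3 once, and then T2 at $(1^j,1^{j+1})$ for each $j\in[2d]$. From $(1^j0,1^{j+1}0)$ it descends $d$ levels, using T4 for the pairs of places exchanged by $\sigma_j$ and T2 for the other places. It thus reaches $(1^j0x,\ 1^{j+1}0\sigma_j(x))$ for every $x$, and there it uses T2 once more.

The skeleton has size $O(d2^d)$. Sufficiently deep complete trees with distinct labels provide a unifier, so labels at different positions or in different trees are distinct vertices.

Let $B(j,x)$ consist of the labels at position $1^j0x$ in $X_1,\dots,X_z$, together with the control variable of the call made by $A_1$ at that position. These sets are disjoint, and each is connected through $A_1,\dots,A_{z-1}$. Through $A_z$, the set $B(j,x)$ is adjacent to $B(j+1,\sigma_j(x))$. If $x$ and $x'$ differ only in the last letter, then $B(j,x)$ is adjacent to $B(j,x')$, since their control variables occur in one instance of T2.

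Contract $B(j,\sigma_{j-1}\cdots\sigma_0(a))$ to a vertex $(j,a)$. Let $i(j)$ be the original place of the letter that is last after $j$ rounds of exchanges. In the resulting minor, $(j,a)$ is adjacent to $(j+1,a)$. It is also adjacent to $(j,a')$, where $a'$ is $a$ with letter $i(j)$ flipped.

Every place occurs as some $i(j)$. Indeed, a letter that moves right continues to do so until it reaches place $d$. A letter that moves left continues until place $1$, waits there for one round, and then moves right. So each letter reaches place $d$ within $2d$ rounds.

For $a,b\in\{0,1\}^d$, take the path from $(0,a)$ to $(2d,b)$ that, in each layer $j$, sets letter $i(j)$ to its value in $b$. The vertex at which this path enters layer $j$ agrees with $b$ on a set of places determined by $j$, and with $a$ on the other places. The same is true of the vertex at which it leaves that layer. Hence each vertex lies on at most $2\cdot2^d$ of these $2^{2d}$ paths.

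Let $Z$ be a balanced separator for the uniform weighting of layer $0$. For each $b$, at most half of the paths ending at $(2d,b)$ avoid $Z$. Thus
$$|Z|\cdot2^{d+1}\ge2^{2d-1},$$
and by (W1) the treewidth is at least $2^{d-2}-1$. Taking the largest $d$ for which the size bound $O(d2^d)$ is at most $n$ gives $\mathrm{tw}_S(n)=\Omega(n/\log n)$. ∎

### Proof of Theorem 6 (Cost of Sharing Cycles)

Point 1 and the upper bound of Point 3 follow from Theorems 1 and 4. Point 2 follows from Theorems 2 and 5, since the number of variables per clause of an elimination does not depend on $n$.

For the lower bound of Point 3, by Theorems 2 and 5 it suffices to show that $S'$ is an $(n,1)$-reduction. Suppose that $S[I]$ has an $N$-bounded refutation of size at most $n$. Let $I_N$ be the restriction of $I$ to $[-N,N]$. The same refutation works for $S[I_N]$, so $S'[I_N]$ has a refutation.

No value outside $[-N,N]$ occurs in a constraint of the latter refutation, because there are no auxiliary constraints. Replacing all such values by $0$ gives an $N$-bounded refutation of $S'[I_N]$, and hence of $S'[I]$. ∎

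### Proof of Theorem 7 (Constraint-Dependent Transformations)

We use the theorem of Marx (2010) in the form given by Curticapean et al. (2024, Section 1.3). Under ETH there is $\alpha>0$ such that, for every fixed graph $G$ of treewidth $t\ge2$, binary constraint satisfaction with constraint graph $G$ and domain size $M$ cannot be decided in time $O(M^{\alpha t/\log t})$.

Fix a large $n$. By Theorem 5 there is a skeleton $\delta$ of size at most $n$ whose graph has treewidth $t=\Omega(w(n))$. Clearly $t=O(n)$.

Given an instance with constraint graph $G_\delta$ and domain $[M]$, let $I$ consist of the facts of those assignments that satisfy all binary constraints within their domain $V_\nu$. By Lemma 1, the instance is solvable iff $S[I]$ is unsatisfiable. In that case $S[I]$ has an $N$-bounded refutation of size at most $n$, where $N=mM$. For large $M$, the instance is therefore solvable iff $P_I$ has an $N^{s(n)}$-bounded refutation.

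We can decide the latter by computing $P_I$, listing its ground instances within that bound, and running forward chaining. The tables of $I$ have $O(M^\ell)$ rows. So this takes time $O(M^{a+b\,k\,s(n)})$, where $a$ and $b$ do not depend on $n$.

Hence $a+b\,k\,s(n)\ge\alpha t/\log t$, and so $s(n)=\Omega(w(n)/\log n)$. ∎
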